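# A Short Proof of Jain's Theorem on Nearly Minimal Identification

Claude

*Autonomous unpublished manuscript*

#### Abstract

A class of recursive functions is \*-isolated if each of its recursively enumerable subclasses contains, up to finite variation, only finitely many functions. Chen [Che81] conjectured that a class must be \*-isolated if it can be identified by nearly minimal programs with finitely many errors and a bounded number of mind changes. Jain [Jai99] gave a counterexample with one mind change, using the operator recursion theorem and a diagonalization in stages.

We give a short proof of Jain's theorem that uses neither. Each function in our class is constant, or is constant until it drops to 0. The learning machine always conjectures the constant function with the last value it has seen.

## 1 Introduction

We begin informally and leave the definitions to Section 3. In Gold's model [Gol67], a machine reads the successive values of a recursive function $f$ and conjectures programs. It succeeds if its conjectures settle on a program for $f$. In *nearly minimal* identification, due to Freivalds [Fre75] and studied further by Chen [Che81, Che82], the final program must also be bounded by a fixed recursive function of the least program for $f$.

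Two parameters refine these criteria.

- *Errors* ([BB75, CS83]). The final program may be wrong on up to $m$ inputs or, when the bound is written $*$, on any finite set of inputs.
- *Mind changes* ([BF74, CS83]). The machine may revise its conjecture up to $n$ times or, when the bound is written $*$, any finite number of times.

Chen [Che81] proved that nearly minimal identification is very restrictive in two cases: when both bounds are natural numbers, and when the error bound is $*$ and no mind change is allowed. In either case, an identifiable recursively enumerable (r.e.) class contains only finitely many functions up to finite variation. He conjectured the same for error bound $*$ and every mind change bound $n\in N$. Jain [Jai99] showed that this fails already for $n=1$.

Jain's proof, the only earlier one we know of, uses the operator recursion theorem [Cas74] to build a sequence of self-describing partial functions. Each one diagonalizes, in stages, against all smaller programs, and is left undefined at the final position of a movable marker. These functions are then completed, and a second family of almost everywhere zero functions is added to make the class r.e. A reserved set of inputs tells the learner which family it is reading.

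In this paper we prove the same theorem with one explicitly defined family. There is no need to construct functions that have no small programs, since counting shows that infinitely many *constant* functions already have this property. So we start to enumerate every constant function, and switch it to 0 if a small program turns out to print its value.

The idea of falling back on almost everywhere zero functions, for all of which a single program suffices, is Jain's [Jai99]. The counting is the classical argument for the existence of incompressible numbers [Kol65], with the threshold $2j$ familiar from Post's simple set [Pos44]. Our contribution is the observation that this counting replaces the self-reference, the stages and the coding.

## 2 Notation

We follow [Rog67] and [Jai99]. $N=\{0,1,2,\ldots\}$, and $i,j,k,m,n,v,x$ range over $N$. The bounds $a,b$ range over $N\cup\{*\}$, where "at most $*$" means "finitely many". For partial functions $\eta_1,\eta_2$, we write $\eta_1=^a\eta_2$ if they differ on at most $a$ inputs. $\mathcal R$ is the class of total recursive functions.

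Fix an acceptable programming system $\varphi$. For $f\in\mathcal R$, let $\mathrm{MinProg}(f)=\min\{i\mid\varphi_i=f\}$. A class $\mathcal S\subseteq\mathcal R$ is *recursively enumerable* if $\mathcal S=\{\varphi_i\mid i\in Z\}$ for some recursive set $Z$.

We use the s-m-n theorem in its usual padded form [Rog67]: if $(n,x)\mapsto f_n(x)$ is total recursive, then some strictly increasing recursive function $q$ satisfies $\varphi_{q(n)}=f_n$ for all $n$. The range of $q$ is recursive, so $\{f_n\mid n\in N\}$ is then an r.e. class.

## 3 Learning Paradigms

Let $f[n]$ be the sequence $f(0),\ldots,f(n-1)$.

**Definition 1** [Gol67] A *learning machine* $\mathbf M$ is a computable map from finite sequences of natural numbers to $N\cup\{?\}$. The symbol ? means that no conjecture has been made yet: once $\mathbf M$ outputs a number on a sequence, it outputs numbers on all extensions. $\mathbf M$ *converges* on $f$ to $i$, written $\mathbf M(f)=i$, if $\mathbf M(f[n])=i$ for all sufficiently large $n$.

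### 3.1 Explanatory Function Identification

**Definition 2** [Gol67, BF74, BB75, CS83] A *mind change* of $\mathbf M$ on $f$ is an $n$ with $?\ne\mathbf M(f[n])\ne\mathbf M(f[n+1])$. The machine $\mathbf{Ex}^a_b$-*identifies* $f$ if it makes at most $b$ mind changes on $f$ and converges to an $i$ with $\varphi_i=^a f$.

### 3.2 Nearly Minimal Identification

**Definition 3** [Fre75, Che82] A class $\mathcal S\subseteq\mathcal R$ belongs to $\mathbf{MEx}^a_b$ if there are a machine $\mathbf M$ and an $h\in\mathcal R$ such that, for every $f\in\mathcal S$, $\mathbf M$ $\mathbf{Ex}^a_b$-identifies $f$ and $\mathbf M(f)\le h(\mathrm{MinProg}(f))$.

### 3.3 Isolated Classes

**Definition 4** [Che81] Let $\mathcal A,\mathcal S\subseteq\mathcal R$.

1. $\mathcal A$ is an *$a$-cover* of $\mathcal S$ if every $f\in\mathcal S$ satisfies $f=^a g$ for some $g\in\mathcal A$.
2. $\mathcal S$ is *$a$-immune* if it is infinite and each of its r.e. subclasses has a finite $a$-cover.
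3. $\mathcal S$ is *$a$-isolated* if it is finite or $a$-immune.

Part 1 follows the abstract of [Jai99]; Definition 6 of that paper interchanges the two classes, evidently by a misprint.

The next result is the background to Chen's conjecture. Our proof does not use it.

**Theorem 5** [Che81] For $m,n\in N$, every class in $\mathbf{MEx}^m_n$ is $m$-isolated. Every class in $\mathbf{MEx}^*_0$ is \*-isolated.

The conjecture was that the second assertion extends to $\mathbf{MEx}^*_n$ for all $n\in N$.

## 4 Main Theorem

**Theorem 6** [Jai99] Some infinite recursively enumerable class $\mathcal S\in\mathbf{MEx}^*_1$ is not \*-isolated.

PROOF. Consider the r.e. set of numbers printed by a small program,

$$A=\{n\mid(\exists j)[\,2j<n\ \wedge\ \varphi_j(0)=n\,]\}.$$

Fix an algorithm that enumerates $A$, and let $\mathcal S=\{f_n\mid n\in N\}$, where

$$f_n(x)=\begin{cases}0,&\text{if $n$ is enumerated into $A$ within $x$ steps;}\\ n,&\text{otherwise.}\end{cases}$$

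The map $(n,x)\mapsto f_n(x)$ is total recursive, so $\mathcal S$ is r.e.

*$\mathcal S$ is infinite and not \*-isolated.* For any $k$, each member of $A$ that is at most $2k$ equals $\varphi_j(0)$ for one of the $k$ programs $j<k$. Hence one of the $k+1$ numbers $k,\ldots,2k$ lies outside $A$. So there are infinitely many $n\notin A$, and for each of them $f_n$ is the constant function $n$. No function is a finite variant of two different constant functions. Thus $\mathcal S$ is infinite and has no finite \*-cover. Since $\mathcal S$ is an r.e. subclass of itself, it is not \*-isolated.

*$\mathcal S$ belongs to $\mathbf{MEx}^*_1$.* By s-m-n, take a strictly increasing recursive $p$ such that $\varphi_{p(v)}$ is the constant function $v$. Define

$$\mathbf M(f[0])=\;?,\qquad \mathbf M(f[x+1])=p(f(x)),\qquad h(j)=p(2j).$$

Each $f_n$ changes its value at most once; let $v$ be its final value. On $f_n$, the machine $\mathbf M$ therefore makes at most one mind change and converges to $p(v)$, and $\varphi_{p(v)}=^*f_n$.

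Let $j=\mathrm{MinProg}(f_n)$. If $n\in A$, then $v=0$. If $n\notin A$, then $v=n=\varphi_j(0)$, so the definition of $A$ gives $v\le 2j$. In both cases $\mathbf M(f_n)=p(v)\le p(2j)=h(j)$. ∎

Since $\mathbf{MEx}^*_1\subseteq\mathbf{MEx}^*_n$ for $n\ge1$, the same class serves for every positive mind change bound.

**Corollary 7** [Jai99] For every $n\ge 1$, some recursively enumerable class in $\mathbf{MEx}^*_n$ is not \*-isolated.

**Remark 8** Jain's class has a further property that is not part of his theorem: one can take $h(j)=\max(j,c)$ for a constant $c$. A variant of our class has this property too. With $p$ as above, put $g_{m,n}(0)=m$ and, for $x>0$,

$$g_{m,n}(x)=\begin{cases}0,&\text{if some program $j<p(n)$ outputs $m$ on input 0 within $x$ steps;}\\ n,&\text{otherwise.}\end{cases}$$

These functions form an r.e. class. For each $n$, some $m$ differs from all the defined values $\varphi_j(0)$ with $j<p(n)$, and then $g_{m,n}$ is a finite variant of the constant function $n$. So the class has no finite \*-cover. Modify $\mathbf M$ to output ? on sequences of length 1 as well. On $g_{m,n}$ it then makes at most one mind change and converges to a program for a finite variant of $g_{m,n}$. If the first case of the definition ever applies, this program is $p(0)$. Otherwise it is $p(n)$, and $p(n)\le\mathrm{MinProg}(g_{m,n})$ because no smaller program is correct on input 0. Hence $h(j)=\max(j,p(0))$ suffices.
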